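\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[inline]{enumitem}
\usepackage{thmtools,thm-restate}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\norm}[1]{\lVert #1 \rVert}

\title{Generalization Without Complexity Measures:\\
A Short Proof for Function Encoders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Function encoders fit a new task by ridge regression on $n$ fixed neural
basis functions, each bounded by $R$. Low et al.\ bound the resulting
generalization gap twice, by Rademacher complexity and by PAC-Bayes
analysis. We give one short proof of both bounds. The gap is controlled by
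three root mean squares of scalar sampling errors, and Jensen's inequality
shows that such a root mean square obeys the same Hoeffding bound as a
single error. No symmetrization, contraction, martingale, or change of
measure is needed. The original statements allow every regularization
parameter $\lambda>0$, but we show that they are false for large $\lambda$:
their proofs implicitly assume $\lambda\le nR^2$. We prove the explicit
bound, with its original constants, for $\lambda\le\frac32nR^2$, and for
every $\lambda>0$ once an omitted term is restored. Our estimate is also
two-sided and holds for all $\lambda$ simultaneously.
\end{abstract}

\section{Introduction}

Generalization bounds must account for the fact that a predictor is fitted
and evaluated on the same sample. For a predictor chosen in advance,
Hoeffding's inequality suffices. For a fitted one, the usual approach is to
bound the complexity of a hypothesis class and then prove concentration for
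a supremum over that class. These tools apply widely, but a particular model
may need much less.

We consider function encoders \citep{ingebrand2025}, which learn a basis
offline and compute coefficients for each new task by regularized least
squares. The main theorem of \citet[Theorem~1]{low2025} bounds the population
risk of this predictor in terms of its empirical risk. Its hypothesis bounds
each basis function separately. We use this to work with one scalar average
at a time, and combine the averages by convexity.

This paper makes three contributions:
\begin{enumerate*}[label=(\arabic*)]
\item We prove a generalization bound from scratch, using only the steps in
the proof of Hoeffding's inequality, Jensen's inequality, and Cauchy--Schwarz.
\item We deduce both theorems of \citet{low2025}, on a larger range of
$\lambda$ than their arguments cover.
\item We show by example that both theorems need a correction for large
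$\lambda$, and we supply it.
\end{enumerate*}

\section{Related Work}

\textbf{Function encoders: }
\citet{low2025} derive their Theorem~1 from the risk bounds of
\citet{kakade2008}. Written out, that proof consists of symmetrization, the
contraction principle, a Rademacher estimate for linear classes, and the
bounded-differences inequality of \citet{mcdiarmid1989}. Their Theorem~2 uses
a PAC-Bayes inequality and an estimate of the divergence between two
truncated Gaussians. We use none of these.

\textbf{Stability: }
\citet{bousquet2002} treat ridge regression without a complexity measure.
They estimate how the solution changes with one observation, bound the
expected gap by exchanging observations, and apply McDiarmid's inequality.
We need only a bound on the norm of the solution.

\textbf{Empirical moments: }
The closest earlier argument, and the simplest we know, expands the square
loss into constant, linear, and quadratic terms
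\citep[Section~4.4]{bach2024}. We borrow this expansion. To obtain a
high-probability bound from it, one ordinarily estimates the expected norms
of the moment errors, checks bounded differences, and invokes McDiarmid's
inequality \citep[see also][Chapter~4]{shawetaylor2004}, which in turn
applies Hoeffding's lemma along a martingale. Our simplification is to
replace the expectation estimate, the bounded-differences check, and the
martingale by one use of Jensen's inequality. The longer route can give
better constants and needs only a bound on the norm of the feature vector,
but the theorem in question requires neither advantage.

\textbf{Dependent averages: }
Applying Jensen's inequality to the exponential moment of an average of
dependent variables is an idea of \citet[Section~5]{hoeffding1963}; see
\citet{louart2026} for recent tail bounds under arbitrary dependence. The
hyperbolic cosine of a norm is the test function used by \citet{pinelis1994}
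for vector-valued martingales. Our Lemma~\ref{lem:rms} combines these two
devices, and we claim no novelty for either.

\section{Function Encoders with a Fixed Basis}
\label{sec:setting}

Let $\mathcal{Y}\subset\mathbb{R}^d$, and let
$\psi_1,\ldots,\psi_n:\mathcal{X}\to\mathbb{R}^d$ be fixed measurable
functions. The scalar case is $d=1$. Unmarked norms are Euclidean. Throughout
we assume, for some $R,Y>0$, that
\begin{equation}
\label{eqn:assumption}
\norm{\psi_j(x)}\le R\quad\text{for all $j$ and $x$},
\qquad
\norm{y}\le Y\quad\text{for all $y\in\mathcal{Y}$}.
\end{equation}
Let $(x_1,y_1),\ldots,(x_m,y_m)$ be independent copies of a random pair
$(x,y)\in\mathcal{X}\times\mathcal{Y}$. For $c\in\mathbb{R}^n$, the predictor
$f_c=\sum_jc_j\psi_j$ has population and empirical risks
\[
L(f_c)=\E\norm{f_c(x)-y}^2,
\qquad
\hat L_m(f_c)=\frac1m\sum_{i=1}^m\norm{f_c(x_i)-y_i}^2.
\]
For $\lambda>0$, the ridge coefficients and their generalization gap are
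\begin{equation}
\label{eqn:ridge}
\hat c_\lambda=\arg\min_{c\in\mathbb{R}^n}
\bigl\{\hat L_m(f_c)+\lambda\norm{c}^2\bigr\},
\qquad
G_\lambda=L(f_{\hat c_\lambda})-\hat L_m(f_{\hat c_\lambda}).
\end{equation}
We denote the sampling error of a real function $g$ by
\[
\Delta(g)=\E g(x,y)-\frac1m\sum_{i=1}^mg(x_i,y_i).
\]

Fix $\delta\in(0,1)$, since there is nothing to prove for $\delta\ge1$, and
set
\begin{equation}
\label{eqn:target}
\kappa=R\sqrt{\frac n\lambda},
\qquad
t=\sqrt{\frac{\log(1/\delta)}2},
\qquad
B_\lambda=2\kappa(\kappa+1)\,Y^2\,\frac{2+t}{\sqrt m}.
\end{equation}
In this notation, Theorem~1 of \citet{low2025} asserts that
$G_\lambda\le B_\lambda$ with probability at least $1-\delta$, and hence that
$G_\lambda\le\tilde{\mathcal{O}}(Y^2R^2n/(\lambda\sqrt m))$. Their Theorem~2
asserts the rate $\tilde{\mathcal{O}}(Y^2R^2n^{3/2}/(\lambda\sqrt m))$ when
$c\mapsto f_c$ is injective.

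\section{Determining Generalization Bounds and Their Range}

\subsection{Hoeffding Bounds}

The loss contains the term $\norm{y}^2$, which does not depend on the
predictor. Our main result bounds the gap both with and without the sampling
error of this term.

\begin{restatable}{thm}{mainthm}
\label{thm:main}
Assume \eqref{eqn:assumption}, and let
$\varepsilon=\sqrt{\log(6/\delta)/(2m)}$. With probability at least
$1-\delta$, simultaneously for all $\lambda>0$,
\[
\bigl|G_\lambda-\Delta(\norm{y}^2)\bigr|
\le\Bigl(2\kappa+\frac{\kappa^2}2\Bigr)Y^2\varepsilon
\qquad\text{and}\qquad
|G_\lambda|\le\Bigl(1+2\kappa+\frac{\kappa^2}2\Bigr)Y^2\varepsilon.
\]
\end{restatable}

Appendix~\ref{app:main} contains the whole proof. Since one event serves for
every $\lambda$, the regularization may be tuned on the sample itself. The
bounds of \citet{low2025} follow by comparing constants
(Appendix~\ref{app:cor}).

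\begin{cor}
\label{cor:recover}
On the event of Theorem~\ref{thm:main}:
\begin{enumerate}[label=(\alph*)]
\item $G_\lambda\le B_\lambda$ for every $\lambda\le\frac32nR^2$.
\item $G_\lambda\le B_\lambda+\Delta(\norm{y}^2)$ for every $\lambda>0$.
\item For $p\in\{1,\frac32\}$ and every $\lambda>0$,
\[
G_\lambda\le\frac72\,(1+t)\,\frac{Y^2}{\sqrt m}\,
\max\Bigl\{1,\frac{R^2n^p}{\lambda}\Bigr\}.
\]
\end{enumerate}
\end{cor}

Part (a) is their explicit inequality, and part (b) is its corrected form for
unrestricted $\lambda$. Part (c) gives their two rates whenever
$\lambda\le R^2n^p$, with no injectivity assumption and no logarithm of $n$
or $m$.

\subsection{Large Regularization}

Some correction is unavoidable. As $\lambda\to\infty$, the predictor tends to
zero, so $G_\lambda\to\Delta(\norm{y}^2)$, whereas $B_\lambda\to0$.

\begin{prop}
\label{prop:range}
Fix $n,R,Y,\lambda$.
\begin{enumerate}[label=(\alph*)]
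\item If $\lambda>(4+2\sqrt3)nR^2$, there are linearly independent ReLU
networks $\psi_j:\mathcal{X}\to\mathcal{Y}$ satisfying
\eqref{eqn:assumption}, a data distribution, and values of $\delta$ and $m$
such that $\Prob(G_\lambda>B_\lambda)>\delta$.
\item If $\lambda\le(4+2\sqrt3)nR^2$, then on the event of
Theorem~\ref{thm:main} we have $G_\lambda\le B_\lambda$ provided
$\delta\ge e^{-8}$, and $G_\lambda\le1.8\,B_\lambda$ for any $\delta$.
\end{enumerate}
\end{prop}

We prove this in Appendix~\ref{app:range}, where the same example shows that
the maximum in Corollary~\ref{cor:recover}(c) cannot be dropped. One case of
the uncorrected inequality is left undecided: when
$\frac32<\lambda/(nR^2)\le4+2\sqrt3$ and $\delta<e^{-8}$, we obtain it only
up to the factor $1.8$.

The original proofs do not reach that case either. In Appendix~C.1 of
\citet{low2025}, the confidence term has coefficient $2\kappa(\kappa+1)Y^2$,
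a Lipschitz constant times a bound on the predictions. The bounded-differences
step requires the range of the loss, which on their coefficient ball can be
$(1+\kappa)^2Y^2$. The first quantity dominates the second exactly when
$\lambda\le nR^2$. Their Appendix~C.2 uses the same condition when it replaces
$\max\{nR^2/\lambda,1\}$ by $nR^2/\lambda$.

\section{Conclusion \& Future Work}

For a fixed bounded basis, the generalization guarantees of function encoders
follow from a quadratic expansion and the scalar Hoeffding argument. This
proof replaces both the Rademacher and the PAC-Bayes analyses, and it
identifies the term they omit under strong regularization. It remains to
decide whether $4+2\sqrt3$ is the exact threshold for the uncorrected
inequality at all confidence levels. Bases trained on the inference sample
would need a different argument.

\section{Reproducibility Statement}

Section~\ref{sec:setting} lists every assumption, and the appendix proves
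every result. The paper involves no experiments.

\appendix

\section{Generalization Bounds}

\subsection{Proof of Theorem \ref{thm:main}}
\label{app:main}

We recall the statement.

\mainthm*

The only probabilistic step is the following lemma. It assumes nothing about
the dependence among the functions $g_a$.

\begin{lem}
\label{lem:rms}
Let $g_1,\ldots,g_N$ be fixed measurable functions of $(x,y)$, each with
values in an interval of length $b>0$. For every $\varepsilon>0$,
\[
\Prob\Biggl(\Bigl(\sum_{a=1}^N\Delta(g_a)^2\Bigr)^{1/2}
>b\sqrt N\,\varepsilon\Biggr)\le2e^{-2m\varepsilon^2}.
\]
\end{lem}

\begin{proof}
Rescale so that $b=1$. Hoeffding's lemma says that $\E e^{sX}\le e^{s^2/8}$
for all real $s$ if $X$ is centered and lies in an interval of length $1$.
(Indeed, $h(s)=\log\E e^{sX}$ has $h(0)=h'(0)=0$, and $h''(s)\le1/4$ because
it is the variance of a distribution on that interval.) The observations are
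independent, so $\E e^{s\Delta(g_a)}\le e^{s^2/(8m)}$ for every $a$ and every
real $s$.

Let $D=(\frac1N\sum_a\Delta(g_a)^2)^{1/2}$. The function
$u\mapsto\cosh(s\sqrt u)=\sum_{k\ge0}s^{2k}u^k/(2k)!$ is convex on
$[0,\infty)$, so Jensen's inequality gives
\[
\E e^{sD}\le2\,\E\cosh(sD)
\le\frac2N\sum_{a=1}^N\E\cosh\bigl(s\Delta(g_a)\bigr)
\le2e^{s^2/(8m)}.
\]
By Markov's inequality with $s=4m\varepsilon$, we get
$\Prob(D>\varepsilon)\le2e^{s^2/(8m)-s\varepsilon}=2e^{-2m\varepsilon^2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Define a scalar $w$, a vector $v\in\mathbb{R}^n$, and a matrix
$M\in\mathbb{R}^{n\times n}$ by
\[
w=\Delta(\norm{y}^2),
\qquad
v_j=\Delta(\langle\psi_j(x),y\rangle),
\qquad
M_{jk}=\Delta(\langle\psi_j(x),\psi_k(x)\rangle).
\]
The functions inside $\Delta$ lie in $[0,Y^2]$, $[-RY,RY]$, and $[-R^2,R^2]$,
respectively. Apply Lemma~\ref{lem:rms} to these three families, of sizes
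$1$, $n$, and $n^2$. Since $2e^{-2m\varepsilon^2}=\delta/3$, with probability
at least $1-\delta$ we have
\begin{equation}
\label{eqn:event}
|w|\le Y^2\varepsilon,
\qquad
\norm{v}\le2RY\sqrt n\,\varepsilon,
\qquad
\norm{M}_F\le2R^2n\,\varepsilon,
\end{equation}
where $\norm{\cdot}_F$ is the Frobenius norm. This event does not involve
$\lambda$.

Now take any $\lambda>0$, and write $c=\hat c_\lambda$ and $f=f_c$. The
objective in \eqref{eqn:ridge} has zero derivative at $c$ in the direction
$c$, which means that
\begin{equation}
\label{eqn:norm}
\lambda\norm{c}^2
=\frac1m\sum_{i=1}^m\langle f(x_i),y_i-f(x_i)\rangle
=\frac1m\sum_{i=1}^m\Bigl(\tfrac14\norm{y_i}^2
-\norm{f(x_i)-\tfrac12y_i}^2\Bigr)
\le\frac{Y^2}4.
\end{equation}
Expanding the square loss gives $G_\lambda=w-2c^\top v+c^\top Mc$. By
Cauchy--Schwarz, \eqref{eqn:event}, and \eqref{eqn:norm},
\begin{align*}
|G_\lambda-w|
&\le2\norm{c}\,\norm{v}+\norm{c}^2\norm{M}_F\\
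&\le\frac Y{\sqrt\lambda}\cdot2RY\sqrt n\,\varepsilon
+\frac{Y^2}{4\lambda}\cdot2R^2n\,\varepsilon
=\Bigl(2\kappa+\frac{\kappa^2}2\Bigr)Y^2\varepsilon.
\end{align*}
This is the first inequality. Adding $|w|\le Y^2\varepsilon$ gives the second.
\end{proof}

\subsection{Proof of Corollary \ref{cor:recover}}
\label{app:cor}

\begin{proof}
Since $\frac12\log6<0.9$, we have
\begin{equation}
\label{eqn:eps}
\sqrt m\,\varepsilon\le\sqrt{0.9+t^2}\le1+t.
\end{equation}
If $\lambda\le\frac32nR^2$, then $1\le\frac32\kappa^2$, so
$1+2\kappa+\kappa^2/2\le2\kappa(\kappa+1)$. This proves (a). For (b), use
$2\kappa+\kappa^2/2\le2\kappa(\kappa+1)$, which always holds. For (c), use
$1+2\kappa+\kappa^2/2\le\frac72\max\{1,\kappa^2\}$ and
$\kappa^2\le R^2n^p/\lambda$.
\end{proof}

\section{The Large-Regularization Case}
\label{app:range}

This appendix explains the need for the correction. It is not used in the
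proofs above.

\begin{proof}[Proof of Proposition~\ref{prop:range}]
Put $K=2\kappa(\kappa+1)$. Then $K<1$ if and only if $\kappa<(\sqrt3-1)/2$,
that is, $\lambda>(4+2\sqrt3)nR^2$.

(a) Take $\mathcal{X}=\mathbb{R}$, $\mathcal{Y}=[0,Y]$, and the linearly
independent ReLU networks
\[
\psi_j(x)=\min\{R,Y\}\cdot\max\{0,1-|x-j|\},\qquad j=1,\ldots,n.
\]
Let $(x,y)$ equal $(0,Y)$ with probability $1/2$, and $(j,0)$ with
probability $1/(2n)$ for each $j$. Then $y\psi_j(x)=0$ almost surely, so
$\hat L_m(f_c)\ge\hat L_m(f_0)$ for all $c$, and $\hat c_\lambda=0$. Hence,
for every $\lambda$,
\begin{equation}
\label{eqn:example}
G_\lambda=Y^2\Bigl(\frac12-\frac Sm\Bigr),
\qquad S=\#\{i:y_i=Y\}\sim\operatorname{Binomial}(m,1/2).
\end{equation}
For fixed $\delta$, the central limit theorem gives
$\Prob(G_\lambda>B_\lambda)\to\Prob(Z>2K(2+t))$ as $m\to\infty$, where $Z$ is
standard normal. As $t\to\infty$, the logarithm of this limit is
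$-(2K^2+o(1))t^2$, whereas $\log\delta=-2t^2$. When $K<1$, the limit therefore
exceeds $\delta$ for all small $\delta$. Fix such a $\delta$ and take $m$
large.

(b) If $K\ge1$, then $\kappa\ge(\sqrt3-1)/2>4/11$, so
\[
\frac{1+2\kappa+\kappa^2/2}{K}
=\frac1K+\frac{4+\kappa}{4(1+\kappa)}\le1+\frac45.
\]
Theorem~\ref{thm:main} and \eqref{eqn:eps} now give
\[
G_\lambda\le\frac{1.8\sqrt{0.9+t^2}}{2+t}\,B_\lambda\le1.8\,B_\lambda.
\]
The inequality $1.8\sqrt{0.9+t^2}\le2+t$ holds at $t=0$ and $t=2$, hence on
$[0,2]$ by convexity. Finally, $t\le2$ is the condition $\delta\ge e^{-8}$.
\end{proof}

For a numerical instance of \eqref{eqn:example}, take $n=m=R=Y=1$,
$\lambda=400$, and $\delta=e^{-2}$. Then $B_\lambda=0.315$, but
$G_\lambda=1/2$ with probability $1/2>\delta$. Because the law of $G_\lambda$
here does not depend on $\lambda$, the same instance refutes any bound that
tends to zero as $\lambda\to\infty$. This includes both
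$\tilde{\mathcal{O}}$ rates of \citet{low2025} if they are read as holding
for all $\lambda>0$.

\end{document}
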